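# Optimal Coresets for L1-norm TUCKER2 Decomposition of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** L1-norm TUCKER2 (L1-TUCKER2) decomposition fits one pair of rank-$d$ bases to $N$ matrices of size $D\times M$. We ask how many of these matrices, suitably reweighted, are needed to reproduce its metric at every pair of bases, to within $\varepsilon$ times the maximum. We obtain four results. i) $O((D+M)/\varepsilon^2)$ matrices always suffice, with a constant independent of $d$. The best bound previously available was $O(DM/\varepsilon^2)$. ii) The new bound is optimal for all $D$, $M$, and $d$, when $\varepsilon$ lies between $(D+M)^{-1/2}$ and a small constant. iii) A polynomial-time sampling algorithm attains it up to a factor $\log(D+M)$. iv) The saving is particular to the L1-norm: standard TUCKER2 can require $DM$ matrices, already for $d=1$.

## I. Introduction and Problem Statement

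TUCKER2 decomposition [1], [2] compresses a collection of matrices by means of a common left basis and a common right basis. Its squared metric lets a few corrupted measurements dominate. Pang, Li, and Yuan [3] therefore replaced it with an L1-norm metric, as is done for vectors in L1-PCA [4]. Markopoulos, Chachlakis, and Papalexakis [5] solved the resulting L1-TUCKER2 problem exactly at rank 1, and iterative solvers for general L1-Tucker decomposition followed [6]. For $N$ matrices of size $D\times M$, the two algorithms of [5] have costs that grow as $2^N$ and $N^\rho$, where $\rho\le DM$ is the dimension of the span of the data. This raises a question that precedes the choice of solver: how many of the $N$ matrices does the metric really need?

To our knowledge, this question has not been studied. The best available answer comes from vectorizing the matrices and sparsifying an $\ell_1$-norm in dimension $\rho$. Talagrand's theorem [7] then retains $O(\rho\log\rho/\varepsilon^2)$ matrices, with an efficient version in [8]. The recent theorem of Reis and Rothvoss [9] retains $O(\rho/\varepsilon^2)$. Neither saves anything when the matrices are linearly independent. Sizes linear in the side length are known for sums of positive semidefinite matrices [10], [11], but the data here are arbitrary. Coresets for robust subspace approximation [12] concern vectors and a residual metric. We show that $\rho$ can be replaced by $D+M$, at every rank.

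To state the problem, let $\mathbf X_1,\dots,\mathbf X_N\in\mathbb R^{D\times M}$ be nonzero, let $d\le\min\{D,M\}$, and put $n=D+M$. Call $(\mathbf U,\mathbf V)\in\mathbb R^{D\times d}\times\mathbb R^{M\times d}$ *feasible* if $\mathbf U^\top\mathbf U=\mathbf V^\top\mathbf V=\mathbf I_d$. For weights $\mathbf w\in\mathbb R_{\ge0}^N$, define
$$F_{\mathbf w}(\mathbf U,\mathbf V)=\sum_{i=1}^N w_i\|\mathbf U^\top\mathbf X_i\mathbf V\|_1,$$
where $\|\cdot\|_1$ is the entrywise L1-norm. Write $F$ when all weights equal 1. L1-TUCKER2 maximizes $F$ over feasible pairs, and we denote the maximum by $\mathrm{OPT}$. For $0<\varepsilon<1$, we call $\mathbf w$ an *$\varepsilon$-coreset* if
$$|F_{\mathbf w}(\mathbf U,\mathbf V)-F(\mathbf U,\mathbf V)|\le\varepsilon\,\mathrm{OPT}\quad\text{for every feasible }(\mathbf U,\mathbf V).\tag{1}$$
Its *size* is the number of nonzero weights. The matrices $w_i\mathbf X_i$ form an ordinary L1-TUCKER2 instance, so any solver applies to them. By (1), an $\alpha$-approximate solution of that instance is $(\alpha-2\varepsilon)$-approximate for the full data.

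Our main result (Propositions 1 and 3) is that, in the worst case, the smallest $\varepsilon$-coreset has size
$$\Theta\big((D+M)/\varepsilon^2\big),\qquad (D+M)^{-1/2}\le\varepsilon\le c,$$
with absolute constants. The upper bound holds for all $\varepsilon\in(0,1)$. It does not grow with $d$, although the bases have on the order of $d(D+M)$ free parameters. Its proof follows the outline of [9] and uses the matrix small-ball theorem of Akbas and Sra [13], stated in Section II-D. It establishes existence only; our polynomial-time construction (Proposition 2) is larger by a factor $\log n$.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, $\langle\mathbf Y,\mathbf Z\rangle=\mathrm{Tr}(\mathbf Y^\top\mathbf Z)$, and $\circ$ is the entrywise product.

## II. Coresets of Optimal Size

### A. Reformulation into a rank-free problem

We first assign a score to each matrix. Let $\kappa_d(\cdot)$ be the sum of the $d$ largest eigenvalues. For a probability vector $\boldsymbol\mu$ with positive entries, define
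$$\mathbf A=\sum_i\frac{\mathbf X_i\mathbf X_i^\top}{\mu_i},\qquad \mathbf B=\sum_i\frac{\mathbf X_i^\top\mathbf X_i}{\mu_i},\qquad \Phi(\boldsymbol\mu)=\kappa_d(\mathbf A)+\kappa_d(\mathbf B).\tag{2}$$
The function $\Phi$ is convex. We bound its infimum by a change of density, in the tradition of the factorization theorems surveyed in [14].

**Lemma 1.** $\inf_{\boldsymbol\mu}\Phi(\boldsymbol\mu)\le 8\pi^2n\,\mathrm{OPT}^2/d^3$.

*Proof.* The function $F$ is convex and absolutely homogeneous in each argument. By the SVD, every $D\times d$ or $M\times d$ matrix of norm at most 1 is a convex combination of matrices with orthonormal columns. Hence $F(\mathbf G,\mathbf H)\le\mathrm{OPT}\|\mathbf G\|\|\mathbf H\|$ for all $\mathbf G\in\mathbb R^{D\times d}$ and $\mathbf H\in\mathbb R^{M\times d}$.

Let $\mathbf G$ and $\mathbf H$ be independent standard Gaussian matrices, and fix $\mathbf 0\preceq\mathbf R\preceq\mathbf I_D$ with trace $d$. The inequality $\mathbb E\|\mathbf S\mathbf G\|\le\|\mathbf S\|_F+\sqrt d\,\|\mathbf S\|$ [15, Prop. 10.1] gives $\mathbb E\|\mathbf R^{1/2}\mathbf G\|\le2\sqrt d$ and, likewise, $\mathbb E\|\mathbf H\|\le2\sqrt M$. For independent standard Gaussian vectors $\mathbf g,\mathbf h$ and any matrix $\mathbf Y$,
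$$\mathbb E|\mathbf g^\top\mathbf Y\mathbf h|=\sqrt{2/\pi}\;\mathbb E\|\mathbf Y\mathbf h\|\ge(2/\pi)\|\mathbf Y\|_F .$$
The last step uses $(\sum_js_j^2h_j^2)^{1/2}\ge\sum_js_j^2|h_j|/\|\mathbf Y\|_F$, where the $s_j$ are the singular values of $\mathbf Y$. With $a_i=\|\mathbf R^{1/2}\mathbf X_i\|_F$, it follows that
$$\frac2\pi d^2\sum_ia_i\le\mathbb E\,F(\mathbf R^{1/2}\mathbf G,\mathbf H)\le4\sqrt{dM}\;\mathrm{OPT}.$$
Thus $\sum_ia_i\le2\pi\sqrt M\,\mathrm{OPT}/d^{3/2}$. By transposition, for $\mathbf 0\preceq\mathbf R'\preceq\mathbf I_M$ with trace $d$, the numbers $b_i=\|\mathbf X_i\mathbf R'^{1/2}\|_F$ satisfy $\sum_ib_i\le2\pi\sqrt D\,\mathrm{OPT}/d^{3/2}$.

By Ky Fan's principle, $\Phi(\boldsymbol\mu)=\max_{\mathbf R,\mathbf R'}\sum_i(a_i^2+b_i^2)/\mu_i$. The sum is convex in $\boldsymbol\mu$ and linear in $(\mathbf R,\mathbf R')$, which ranges over a compact convex set. Sion's minimax theorem yields
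$$\inf_{\boldsymbol\mu}\Phi=\max_{\mathbf R,\mathbf R'}\Big(\sum_i\sqrt{a_i^2+b_i^2}\Big)^2\le\frac{4\pi^2(\sqrt D+\sqrt M)^2\,\mathrm{OPT}^2}{d^3}\le\frac{8\pi^2n\,\mathrm{OPT}^2}{d^3}.\qquad\square$$

Now fix any $\boldsymbol\mu$ for which $\Phi=\Phi(\boldsymbol\mu)$ is at most twice the infimum, and rescale the data on both sides:
$$\mathbf P=\frac{\mathbf A}{\Phi}+\frac{\mathbf I_D}{d},\qquad\mathbf Q=\frac{\mathbf B}{\Phi}+\frac{\mathbf I_M}{d},\qquad\mathbf Y_i=\mathbf P^{-1/2}\mathbf X_i\mathbf Q^{-1/2}.\tag{3}$$
Put $\sigma=\sqrt{d\Phi}$. By Lemma 1,
$$d\sigma\le13\sqrt n\;\mathrm{OPT}.\tag{4}$$
The next lemma multiplies errors by $d$, and (4) absorbs exactly that factor. This is why the rank disappears from our bounds.

**Lemma 2.** (a) Both $\sum_i\mathbf Y_i\mathbf Y_i^\top/\mu_i$ and $\sum_i\mathbf Y_i^\top\mathbf Y_i/\mu_i$ have norm at most $\sigma^2$.

(b) Suppose that $\delta,\eta\ge0$ and that, for every $\mathbf Z\in\mathbb R^{D\times M}$,
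$$\Big|\sum_i(w_i-1)|\langle\mathbf Y_i,\mathbf Z\rangle|\Big|\le\delta\|\mathbf Z\|_*+\eta\sum_i|\langle\mathbf Y_i,\mathbf Z\rangle|.\tag{5}$$
Then $|F_{\mathbf w}-F|\le\frac32d\delta+\eta\,\mathrm{OPT}$ at every feasible pair.

*Proof.* (a) Since $\mathbf Q^{-1}\preceq d\mathbf I$ and $\mathbf A\preceq\Phi\mathbf P$, the first sum is at most $d\,\mathbf P^{-1/2}\mathbf A\mathbf P^{-1/2}\preceq d\Phi\mathbf I$. The second sum is treated in the same way.

(b) For columns $\mathbf u_a$ of $\mathbf U$ and $\mathbf v_b$ of $\mathbf V$, take $\mathbf Z=\mathbf P^{1/2}\mathbf u_a\mathbf v_b^\top\mathbf Q^{1/2}$. Then $\langle\mathbf Y_i,\mathbf Z\rangle=\mathbf u_a^\top\mathbf X_i\mathbf v_b$. Sum (5) over all $a,b$. The terms with $\eta$ add up to $\eta F(\mathbf U,\mathbf V)$. By Cauchy–Schwarz, the nuclear norms add up to
$$\sum_a\|\mathbf P^{1/2}\mathbf u_a\|\sum_b\|\mathbf Q^{1/2}\mathbf v_b\|\le d\sqrt{\kappa_d(\mathbf P)\kappa_d(\mathbf Q)}\le\tfrac32d,$$
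because $\kappa_d(\mathbf P)+\kappa_d(\mathbf Q)=3$. $\square$

To remove the absolute values in (5), we use the distributional form of the contraction principle, which we recall from [7] and [16, Ch. 4]. It loses no constant, so it remains useful for exponentially small probabilities.

**Lemma 3.** For fixed matrices $\mathbf Y_i$, independent symmetric random variables $\xi_i$, and $r\ge0$,
$$\mathbb P\Big\{\sum_i\xi_i|\langle\mathbf Y_i,\mathbf Z\rangle|\le r\ \text{ whenever }\|\mathbf Z\|_*\le1\Big\}\ge\mathbb P\Big\{\Big\|\sum_i\xi_i\mathbf Y_i\Big\|\le r\Big\}.$$

*Proof.* The right-hand event is the left-hand one without absolute values. We insert them one at a time. At index $j$, condition on $|\xi_j|$ and on all other variables. Put $t(\mathbf Z)=|\xi_j|\langle\mathbf Y_j,\mathbf Z\rangle$, and let $f(\mathbf Z)$ be $r$ minus the other terms.

Before the insertion, the two signs of $\xi_j$ give the conditions $t\le f$ and $-t\le f$ on the nuclear unit ball. Afterwards, they give $|t|\le f$ and $-|t|\le f$. If both old conditions hold, so do both new ones. If one old condition holds, then $-|t|\le f$ holds. Hence the probability does not decrease. $\square$

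### B. Connection to graph sparsification and lower bound

Suppose that $d=1$ and that the $\mathbf X_i$ are positive semidefinite with sum $\mathbf I$. Then $\mathrm{OPT}=1$ by Cauchy–Schwarz, and (1) at $\mathbf U=\mathbf V$ gives $\|\sum_iw_i\mathbf X_i-\mathbf I\|\le\varepsilon$. Thus our upper bound contains, up to constants, the existence of linear-size spectral sparsifiers [10], [11].

In the other direction, cut sparsifiers need $\Omega(n/\varepsilon^2)$ edges [17]. We obtain the same bound here by showing that bases of any rank can measure cuts.

**Proposition 1.** There is an absolute constant $c>0$ such that, for all $D,M,d$ and all $\varepsilon\le c$, some collection has no $\varepsilon$-coreset of size below $c\min\{n/\varepsilon^2,n^2\}$.

*Proof.* By transposition, assume $M\ge D$. If $M\le3$, it suffices to note that a coreset is nonempty. Otherwise let $\ell=\lfloor M/4\rfloor\ge M/7\ge n/14$, and take the $\ell^2$ matrices
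$$\mathbf X_{ab}=\mathbf e_1(\mathbf e_a+\mathbf e_{\ell+b})^\top,\qquad1\le a,b\le\ell .$$
Then $\|\mathbf U^\top\mathbf X_{ab}\mathbf V\|_1=\|\mathbf U^\top\mathbf e_1\|_1\|\mathbf V^\top(\mathbf e_a+\mathbf e_{\ell+b})\|_1$. The first factor is at most $\sqrt d$, and we fix a $\mathbf U$ that attains this value. Each column of $\mathbf V$ has L1-norm at most $\sqrt{2\ell}$ on the first $2\ell$ coordinates, so $\mathrm{OPT}\le\sqrt d\cdot\ell d\sqrt{2\ell}$. Let $\mathbf W=(w_{ab})$ be an $\varepsilon$-coreset of size $m$, and put $\boldsymbol\Delta=\mathbf W-\mathbf 1\mathbf 1^\top$.

Given $\mathbf x,\mathbf z\in\{\pm1\}^\ell$, label coordinate $a$ with $x_a$ and coordinate $\ell+b$ with $z_b$. Split $\{1,\dots,M\}$ into sets $S_1,S_2$ of sizes $\lceil M/2\rceil,\lfloor M/2\rfloor$ that separate the two labels, and let a fair coin decide which label goes to $S_1$. This is possible because $2\ell\le\lfloor M/2\rfloor$. Let $\mathbf V$ consist of $\lceil d/2\rceil$ uniformly random orthonormal columns supported on $S_1$ and $\lfloor d/2\rfloor$ such columns supported on $S_2$.

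Let $\theta_j\ge\sqrt{2/(\pi M)}$ be the mean absolute value of a coordinate of a random unit vector in $\mathbb R^{S_j}$. Put $\alpha=\lceil d/2\rceil\theta_1+\lfloor d/2\rfloor\theta_2$. By rotation invariance,
$$\mathbb E\|\mathbf V^\top(\mathbf e_a+\mathbf e_{\ell+b})\|_1=\begin{cases}\alpha,&x_a\ne z_b,\\ \alpha/\sqrt2,&x_a=z_b.\end{cases}$$
Average (1) over $\mathbf V$, once for $(\mathbf x,\mathbf z)$ and once for $(\mathbf x,-\mathbf z)$, and subtract. This gives $\alpha(1-1/\sqrt2)|\mathbf x^\top\boldsymbol\Delta\mathbf z|\le2\varepsilon\ell d\sqrt{2\ell}$. Since $\alpha\ge d\sqrt{2/(7\pi\ell)}$ and $\mathbf x$ is arbitrary,
$$\|\boldsymbol\Delta\mathbf z\|_1\le33\,\varepsilon\ell^2\quad\text{for every }\mathbf z\in\{\pm1\}^\ell.\tag{6}$$

Suppose that $\varepsilon\le1/264$ and $m\le\ell^2/64$. By (6) with $\mathbf z=\mathbf 1$, at most $\ell/4$ rows of $\mathbf W$ have sum below $\ell/2$. Also, at most $\ell/4$ rows have more than $4m/\ell$ nonzero entries. By Cauchy–Schwarz, each of the remaining rows, of which there are at least $\ell/2$, has Euclidean norm at least $\ell^{3/2}/(4\sqrt m)$. The corresponding row of $\boldsymbol\Delta$ has norm at least
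$$\frac{\ell^{3/2}}{4\sqrt m}-\sqrt\ell\ge\frac{\ell^{3/2}}{8\sqrt m}.$$
For uniformly random $\mathbf z$, Khintchine's inequality gives $\mathbb E\|\boldsymbol\Delta\mathbf z\|_1\ge\ell^{5/2}/(16\sqrt{2m})$. Comparing with (6), we find $m\ge\ell/(750\varepsilon)^2$. Hence, in all cases, $m\ge\min\{\ell^2/64,\ \ell/(750\varepsilon)^2\}$. $\square$

### C. Construction 1: Sampling in polynomial time

The scores $\boldsymbol\mu$ can be computed without knowing $\mathrm{OPT}$. Replacing $\boldsymbol\mu$ by $\frac23\boldsymbol\mu+\frac1{3N}\mathbf 1$ increases $\Phi$ by a factor of at most $3/2$. It therefore suffices to minimize $\Phi$ within a factor $4/3$, subject to $\mu_i\ge1/(3N)$. The ellipsoid method does this in polynomial time, with subgradients obtained from the eigenvectors of $\mathbf A$ and $\mathbf B$.

> **Algorithm 1: Coreset by sampling**
>
> **Input:** $\{\mathbf X_i\}_{i=1}^N$, rank $d$, sample size $m$
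>
> 1. Minimize $\Phi(\boldsymbol\mu)$ in (2) within a factor 2.
> 2. Form the matrices $\mathbf Y_i$ in (3).
> 3. Set $\nu_i\leftarrow\frac12\mu_i+\frac12\|\mathbf Y_i\|_F/\sum_j\|\mathbf Y_j\|_F$.
> 4. Draw indices $i_1,\dots,i_m$ independently from $\boldsymbol\nu$.
>
> **Output:** $w_i\leftarrow|\{t:i_t=i\}|/(m\nu_i)$

**Proposition 2.** There is an absolute constant $C$ such that, for $m\ge Cn\ln n/\varepsilon^2$, Algorithm 1 returns an $\varepsilon$-coreset with probability at least $0.9$.

*Proof.* Put $\mathbf T_t=\mathbf Y_{i_t}/\nu_{i_t}$. By Cauchy–Schwarz and Lemma 2(a),
$$\sum_j\|\mathbf Y_j\|_F\le\Big(\sum_j\|\mathbf Y_j\|_F^2/\mu_j\Big)^{1/2}\le\sigma\sqrt n .$$
Hence $\|\mathbf T_t\|\le2\sigma\sqrt n$. Since $\nu_i\ge\mu_i/2$, both $\mathbb E\mathbf T_t\mathbf T_t^\top$ and $\mathbb E\mathbf T_t^\top\mathbf T_t$ have norm at most $2\sigma^2$.

Let $\delta$ be the least number for which (5) holds with $\eta=0$, and let $\xi_t$ be independent random signs. Symmetrization, followed by Lemma 3 applied to $\xi$ and to $-\xi$, gives
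$$\mathbb E\delta\le\frac2m\,\mathbb E\max_{\|\mathbf Z\|_*\le1}\Big|\sum_t\xi_t|\langle\mathbf T_t,\mathbf Z\rangle|\Big|\le\frac4m\,\mathbb E\Big\|\sum_t\xi_t\mathbf T_t\Big\|.$$
By the matrix Bernstein inequality [18, Thm. 6.1.1], the last expectation is at most $2\sigma\sqrt{m\ln n}+\frac23\sigma\sqrt n\ln n$. For $m\ge n\ln n$, this yields $\mathbb E\delta\le11\sigma\sqrt{\ln n/m}$. By Lemma 2(b) and (4), the largest error in (1) has mean at most $215\sqrt{n\ln n/m}\;\mathrm{OPT}$. Markov's inequality completes the proof. $\square$

### D. Construction 2: Size linear in $D+M$

To remove the logarithm, we repeatedly delete a constant fraction of the matrices. The outline is that of Reis and Rothvoss [9]: show that many weight changes respect the upper inequality in (1), pass to changes that respect both inequalities, and select a partial coloring.

In [9], the first step is a volume computation in the span of the data, which gives probability $e^{-O(\rho)}$. We obtain $e^{-O(n)}$ by combining Lemmas 1–3 with the following theorem. It has also been used to sparsify directed graphs [19].

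**Small-ball theorem** (Akbas and Sra [13, Thm. 1.4]). *If $\mathbf S_i$ are symmetric $n\times n$ matrices with $\sum_i\mathbf S_i^2\preceq\mathbf I$, and $g_i$ are independent standard Gaussian variables, then* $\mathbb P\{\|\sum_ig_i\mathbf S_i\|\le4\}\ge e^{-3n}$.

The next lemma is a Gaussian counterpart of [9, Thm. 22], which we prove by a fixed-point argument. Its second step is the argument of Milman and Pajor [20], and its third is the pigeonhole argument of Giannopoulos [21]. We write $\gamma$ for the law of a standard Gaussian vector $\mathbf g\in\mathbb R^m$.

**Lemma 4.** Let $\mathcal K\subseteq\mathbb R^m$ be closed and convex, with $\mathbf 0$ in its interior, and let $0<k\le m/40$. Suppose that $\mathbb P\{\mathbf s\circ\mathbf g\in\mathcal K\}\ge e^{-k}$ for every $\mathbf s\in[0,1]^m$. Then there are $\mathbf x\in[-1,1]^m$, with at least $m/128$ entries equal to $-1$, and $\mathbf y\in\mathbb R^m$ such that
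$$\|\mathbf y\|_\infty\le\lambda:=\sqrt{128k/m}\qquad\text{and}\qquad\mathbf y\pm\mathbf x/\sqrt2\in\mathcal K.$$

*Proof. Step 1: a center with small entries.* Let $\mathcal K_{\mathbf s}=\{\mathbf g:\mathbf s\circ\mathbf g\in\mathcal K\}$ and $\mathbf z(\mathbf s)=\mathbb E[\mathbf g\mid\mathbf g\in\mathcal K_{\mathbf s}]$. Jensen's inequality gives
$$e^{\|\mathbf z\|^2}\le\mathbb E[e^{\mathbf z^\top\mathbf g}\mid\mathbf g\in\mathcal K_{\mathbf s}]\le e^{k+\|\mathbf z\|^2/2},$$
so $\|\mathbf z(\mathbf s)\|^2\le2k$. Each ray from the origin contains at most one $\mathbf g$ with $\mathbf s\circ\mathbf g\in\partial\mathcal K$, so these points form a null set. By dominated convergence, $\mathbf z(\mathbf s)$ is continuous in $\mathbf s$.

Brouwer's theorem now provides $\mathbf s\in[0,1]^m$ with
$$s_i=\frac{\lambda}{\max\{\lambda,|z_i(\mathbf s)|\}}\quad\text{for all }i.$$
Fix this $\mathbf s$, and put $\mathbf z=\mathbf z(\mathbf s)$ and $\mathbf y=\mathbf s\circ\mathbf z$. Then $\|\mathbf y\|_\infty\le\lambda$, and at most $2k/\lambda^2=m/64$ entries of $\mathbf s$ differ from 1.

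*Step 2: a large symmetric set around the center.* Define $\mathcal L_{\mathbf t}=\{\mathbf h:\mathbf t\pm\mathbf h/\sqrt2\in\mathcal K_{\mathbf s}\}$ and $q(\mathbf t)=\gamma(\mathcal L_{\mathbf t})$. By Prékopa's theorem, $q$ is log-concave.

For independent standard Gaussian vectors $\mathbf g,\mathbf g'$, the vectors $\mathbf t=(\mathbf g+\mathbf g')/2$ and $\mathbf h=(\mathbf g-\mathbf g')/\sqrt2$ are independent, and $\mathbf h$ is standard Gaussian. The event $\mathcal E=\{\mathbf g,\mathbf g'\in\mathcal K_{\mathbf s}\}$ equals $\{\mathbf h\in\mathcal L_{\mathbf t}\}$. Hence $\beta:=\mathbb Eq(\mathbf t)=\gamma(\mathcal K_{\mathbf s})^2\ge e^{-2k}$. Given $\mathcal E$, the vector $\mathbf t$ has mean $\mathbf z$ and density $q/\beta$ relative to its unconditional law. Applying Jensen's inequality to $\ln q$ and then to $r\mapsto r\ln r$,
$$\ln q(\mathbf z)\ge\mathbb E[\ln q(\mathbf t)\mid\mathcal E]=\frac{\mathbb E[q(\mathbf t)\ln q(\mathbf t)]}{\beta}\ge\ln\beta .$$
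So the symmetric convex set $\mathcal L=\mathcal L_{\mathbf z}$ satisfies $\gamma(\mathcal L)\ge e^{-2k}$.

*Step 3: a partial coloring.* By symmetry of $\mathcal L$, we have $\gamma(\mathcal L+\mathbf b)\ge e^{-m/2}\gamma(\mathcal L)$ for every $\mathbf b\in\{\pm1\}^m$. Therefore some point lies in at least $2^me^{-m/2-2k}>e^{0.14m}$ of these translates. By the entropy bound, a Hamming ball of radius $m/32$ has fewer than $e^{0.14m}$ elements. So two intersecting translates have centers $\mathbf b,\mathbf b'$ that differ in more than $m/32$ entries.

Symmetry and convexity give $(\mathbf b-\mathbf b')/2\in\mathcal L$. Thus $\mathbf x=\mathbf s\circ(\mathbf b-\mathbf b')/2$ satisfies $\mathbf y\pm\mathbf x/\sqrt2\in\mathcal K$, and more than $m/64$ of its entries are $\pm1$. Replace $\mathbf x$ by $-\mathbf x$ if necessary. $\square$

We can now carry out one round of deletions.

**Lemma 5.** If $N\ge240n$, there is $\mathbf w\in[0,2]^N$ with at least $N/256$ zero entries such that $|F_{\mathbf w}-F|\le200\sqrt{n/N}\;\mathrm{OPT}$ at every feasible pair.

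*Proof.* The set $\mathcal I=\{i:\mu_i\le2/N\}$ has size $m\ge N/2$. Put $\tau=\sigma\sqrt{2/N}$, and let $\mathbf s\in[0,1]^{\mathcal I}$. By Lemma 2(a), the matrices
$$\mathbf S_i=\frac{s_i}{\tau}\begin{bmatrix}\mathbf 0&\mathbf Y_i\\\mathbf Y_i^\top&\mathbf 0\end{bmatrix},\qquad i\in\mathcal I,$$
satisfy $\sum_i\mathbf S_i^2\preceq\mathbf I_n$. The small-ball theorem and Lemma 3, with $\xi_i=s_ig_i$, show that $\mathbb P\{\mathbf s\circ\mathbf g\in\mathcal K\}\ge e^{-3n}$, where
$$\mathcal K=\Big\{\mathbf x\in\mathbb R^{\mathcal I}:\sum_{i\in\mathcal I}x_i|\langle\mathbf Y_i,\mathbf Z\rangle|\le4\tau\|\mathbf Z\|_*\ \text{ for all }\mathbf Z\Big\}.$$
This set is closed and convex, with $\mathbf 0$ in its interior. Apply Lemma 4 with $k=3n\le m/40$, so that $\lambda\le28\sqrt{n/N}$. The two inclusions $\mathbf y\pm\mathbf x/\sqrt2\in\mathcal K$ give
$$\frac1{\sqrt2}\Big|\sum_{i\in\mathcal I}x_i|\langle\mathbf Y_i,\mathbf Z\rangle|\Big|\le4\tau\|\mathbf Z\|_*+\lambda\sum_{i\in\mathcal I}|\langle\mathbf Y_i,\mathbf Z\rangle| .$$
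Set $w_i=1+x_i$ on $\mathcal I$ and $w_i=1$ elsewhere. At least $m/128\ge N/256$ weights vanish, and (5) holds with $\delta=8\sigma/\sqrt N$ and $\eta=40\sqrt{n/N}$. By Lemma 2(b) and (4), the error is at most $(156+40)\sqrt{n/N}\;\mathrm{OPT}$. $\square$

**Proposition 3.** There is an absolute constant $C$ such that, for every $d\le\min\{D,M\}$ and $\varepsilon\in(0,1)$, every collection of $D\times M$ matrices has an $\varepsilon$-coreset of size at most $C(D+M)/\varepsilon^2$.

*Proof.* Start with all weights equal to 1. In round $j$, the matrices $w_i\mathbf X_i$ with $w_i>0$ form an instance with metric $F_{\mathbf w}$. Let it have $N_j$ matrices and optimum $\mathrm{OPT}_j$. While $N_j>Cn/\varepsilon^2$, apply Lemma 5 to this instance, with scores (2) and rescaling (3) computed afresh, and multiply the old weights by the new ones.

With $\varepsilon_j=200\sqrt{n/N_j}$, the round changes the metric by at most $\varepsilon_j\mathrm{OPT}_j$. In particular, $\mathrm{OPT}_{j+1}\le(1+\varepsilon_j)\mathrm{OPT}_j$. Since $N_{j+1}\le\frac{255}{256}N_j$, the process stops, and
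$$\sum_j\varepsilon_j\le\frac{200\,\varepsilon/\sqrt C}{1-\sqrt{255/256}}\le\frac\varepsilon2$$
for large enough $C$. The total error is at most $\big(\prod_j(1+\varepsilon_j)-1\big)\mathrm{OPT}\le(e^{\varepsilon/2}-1)\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. $\square$

For $d=1$, the proof also yields a geometric statement. By [5, Prop. 1], $\mathrm{OPT}=\max_{\mathbf b\in\{\pm1\}^N}\|\sum_ib_i\mathbf X_i\|$. This is the spectral-norm circumradius of the zonotope $\sum_i[-\mathbf X_i,\mathbf X_i]$, whose support function is $\sum_i|\langle\mathbf X_i,\mathbf Z\rangle|$. Since $\|\mathbf P\|+\|\mathbf Q\|=3$, substituting $\mathbf P^{1/2}\mathbf Z\mathbf Q^{1/2}$ in (5) extends the bound of Lemma 2(b) to this support function on the whole nuclear unit ball. The iteration is unchanged. Hence *every centered zonotope of $D\times M$ matrices with circumradius 1 is within spectral-norm Hausdorff distance $\varepsilon$ of a zonotope with $O((D+M)/\varepsilon^2)$ generators*, although its dimension may be $DM$.

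## III. Comparison with Standard TUCKER2

One example shows that Proposition 3 depends on the L1-norm, on the samples being matrices, and on the form of the error in (1). Let the samples $\mathcal X_i$ be the $T=D_1\cdots D_r$ tensors of size $D_1\times\dots\times D_r$ with one entry equal to 1 and all others 0. For $1\le p\le2$, consider the rank-1 metric
$$\sum_iw_i|\langle\mathcal X_i,\mathbf u_1\otimes\dots\otimes\mathbf u_r\rangle|^p$$
over unit vectors, and define coresets as in (1). For $r=2$, the case $p=1$ is L1-TUCKER2 and the case $p=2$ is standard TUCKER2.

**Proposition 4.** Every $\varepsilon$-coreset of this collection has size at least $\frac12(1-\varepsilon)T^{p/2}$. For $p=2$, it retains all $T$ samples.

*Proof.* By Hölder's inequality, the unweighted metric has maximum $T^{1-p/2}$, attained when each $\mathbf u_j$ has equal entries. Evaluating there gives $\sum_iw_i\ge(1-\varepsilon)T$. Evaluating at $\mathbf u_1\otimes\dots\otimes\mathbf u_r=\mathcal X_i$ gives $|w_i-1|\le\varepsilon T^{1-p/2}$. Thus $w_i\le2T^{1-p/2}$, which proves the first claim. For $p=2$, it also gives $w_i>0$. $\square$

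Evaluation at $\mathcal X_i$ further shows that no sample can be dropped if the error must be relative to the value of the metric at each point. For equal side lengths $D$, rank 1, and a small fixed $\varepsilon$, the worst-case sizes are therefore as follows.

| Metric and guarantee | Samples needed |
|---|---|
| L1-TUCKER2, guarantee (1) | $\Theta(D)$, and the same at every rank |
| $p$-th power metric, $1<p<2$ | $\Omega(D^p)$ |
| Standard TUCKER2 | at least $D^2$ |
| L1-TUCKER2, pointwise relative error | $\Theta(D^2)$, with the upper bound from [9] |
| L1 metric for $r$-way samples, $r\ge3$ | $\Omega(D^{r/2})$ |

Among the exponents $1\le p\le2$, the one that was introduced for outlier resistance is thus the only one whose coresets are always linear in the side length of the matrices.
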